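# A SHORT PROOF OF THE ERROR BOUNDS FOR THE PARTITION-BASED SOBOL' INDEX ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, elementary proof of the bias, variance, and mean squared error (MSE) bounds of Zhang and Chen (2025) for partition-based estimation of Sobol' indices. Centering each output at the true mean of its bin splits the estimator into an average of independent terms and a sum of pairwise nonpositively correlated squares. All three bounds follow from this identity, for every sample size and every number of bins. The variance and MSE bounds require the output to have a finite fourth moment, a condition missing from their original statements. We show that it is necessary and sufficient, so the proof covers every model for which those statements are true.

## 1 INTRODUCTION

Sobol' indices measure how much of the variance of a model output is explained by each input (Sobol' 2001). When only an existing dataset is available, a first-order index can be estimated by sorting the observations into bins along one input and comparing the bin averages (Plischke et al. 2013; Zhai et al. 2014). Borgonovo et al. (2016) established consistency under refinement of the partition, and Portone et al. (2025) derived limit distributions for a variant with a fixed partition.

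Zhang and Chen (2025) gave a finite-sample analysis. Their main result bounds the MSE of the estimated second moment of the conditional mean by

$$\left(c_3\frac Hn+\frac{c_4}{H^2}\right)^2+\frac{c_1}{n}-\frac{c_2}{nH},$$

where $n$ is the sample size and $H$ is the number of bins. For the bias, they separate diagonal from off-diagonal terms, evaluate a reciprocal binomial moment, and symmetrize a double sum. For the variance, they use a Taylor expansion in each bin. That argument is incomplete, because it omits the covariances between bins and does not control the remainder. We know of no other proof of the bound. Limit theorems for related estimators handle the dependence between bins by Poissonization (Györfi and Walk 2015; Sun et al. 2024).

We derive both the bias and the variance from one exact identity. After centering, the conditional mean of a bin's quadratic term depends on the bin count only through whether the bin is empty. Consequently, all we need to know about the counts is the probability that one given bin, or two given bins, are empty. The proof uses no binomial sums, symmetrization, Taylor approximation, Poissonization, or concentration inequalities.

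The ingredients have precedents. The identity is the shift invariance of the within-group sum of squares in the analysis of variance, a framework that Sun et al. (2011) applied to the variance of a conditional expectation. Its linear term is a binned form of the known influence function for this problem (Doksum and Samarov 1995; Klein et al. 2024). Kumar et al. (2019) used the same expansion about the true bin means for the binned calibration error of a classifier, where the outputs are bounded; see also Chatterjee and Barber (2026) on the bias of that estimator. The negative correlation of empty bins is classical (Dubhashi and Ranjan 1998). Our contribution is to combine these facts into a complete proof under the exact moment condition.

Section 2 defines the estimator and derives the identity. Section 3 states the bounds and compares them with the original statements, and Section 4 concludes. Appendix A contains the proofs.

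## 2 PARTITION-BASED ESTIMATION OF A FIRST-ORDER SOBOL' INDEX

Let $Y=f(X_1,\dots,X_p)$ be a square-integrable output and let $U$ be the input of interest. Define

$$m(U)=\mathbb E(Y\mid U),\qquad g=\mathbb E\big(m(U)^2\big),\qquad v=\mathbb E\big(\operatorname{Var}(Y\mid U)\big),\qquad V=\operatorname{Var}(Y).$$

When $V>0$, the first-order Sobol' index of $U$ is $S=(g-(\mathbb EY)^2)/V$.

The dataset consists of $n$ independent copies $(U_i,Y_i)$ of $(U,Y)$. Fix a partition of the range of $U$ into $H$ bins of probability $1/H$ each, and let $K$ and $K_i$ be the labels of the bins containing $U$ and $U_i$. Write $I_k=\{i:K_i=k\}$, $N_k=|I_k|$, and $T_k=\sum_{i\in I_k}Y_i$. Throughout, a fraction with denominator $N_k$ is zero if $N_k=0$. The estimators studied by Zhang and Chen (2025) are

$$\widehat g=\frac1n\sum_{k=1}^H\frac{T_k^2}{N_k},\qquad \widehat S=\frac{\widehat g-M_1^2}{M_2-M_1^2},\qquad\text{where } M_r=\frac1n\sum_{i=1}^nY_i^r .$$

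We set $\widehat S=0$ if its denominator vanishes. The Cauchy–Schwarz inequality, applied across bins and within bins, gives

$$M_1^2\le\widehat g\le M_2. \tag{1}$$

Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $Y$ given $K=k$. Define

$$\varepsilon=Y-\mu_K,\qquad \varepsilon_i=Y_i-\mu_{K_i},\qquad R_k=\frac1{N_k}\Big(\sum_{i\in I_k}\varepsilon_i\Big)^2 .$$

Subtracting $\mu_k$ from all outputs in bin $k$ does not change their sum of squared deviations from their own average. That is,

$$\sum_{i\in I_k}Y_i^2-\frac{T_k^2}{N_k}=\sum_{i\in I_k}\varepsilon_i^2-R_k .$$

Summing over $k$ yields the identity on which the analysis rests:

$$\widehat g=\frac1n\sum_{i=1}^n\big(Y_i^2-\varepsilon_i^2\big)+\frac1n\sum_{k=1}^HR_k. \tag{2}$$

Given the labels $\mathbf K=(K_1,\dots,K_n)$, the $\varepsilon_i$ are independent. Those in bin $k$ have the law of $\varepsilon$ given $K=k$, with mean zero and variance $\sigma_k^2$. Hence

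$$R_1,\dots,R_H\text{ are independent given }\mathbf K,\qquad \mathbb E(R_k\mid\mathbf K)=\sigma_k^2\,\mathbf 1\{N_k>0\}. \tag{3}$$

## 3 ERROR ANALYSIS OF THE PARTITION-BASED ESTIMATOR

We work under the following conditions.

**Assumption 1** The input $U$ is uniform on $[0,1]$, and the bins are intervals of length $1/H$.

**Assumption 2** $\mathbb E(Y^2)<\infty$.

**Assumption 3** For some $L>0$, we have $|m(x)-m(x')|\le L|x-x'|$ for all $x,x'\in[0,1]$.

These are the assumptions of Zhang and Chen (2025), with the bin length used in their proof made explicit and with no condition on the other inputs. If $U$ is uniform on an interval of length $\ell$, rescaling replaces $L$ by $\ell L$. All bounds below hold for all integers $n,H\ge1$, and the constants $c_1,\dots,c_4$ depend on neither.

Define

$$q=\mathbb P(N_k>0)=1-\Big(1-\frac1H\Big)^n,\qquad a=\frac{Hq}{n},\qquad \delta_k=\operatorname{Var}\big(m(U)\mid K=k\big),\qquad \delta=\frac1H\sum_{k=1}^H\delta_k .$$

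The union bound gives $q\le n/H$, so $0<a\le\min\{1,H/n\}$. We start with the bias.

**Proposition 1** If Assumptions 1 and 2 hold, then

$$\operatorname{bias}(\widehat g)=\mathbb E(\widehat g)-g=av-(1-a)\delta. \tag{4}$$

If Assumption 3 holds as well, then

$$av-\frac{L^2}{12H^2}\le|\operatorname{bias}(\widehat g)|\le av+\frac{L^2}{12H^2}. \tag{5}$$

Appendix A.1 gives the proof. Two remarks relate this result to Proposition 1 of Zhang and Chen (2025). First, (5) is their two-sided bound with $L^2$ improved to $L^2/12$. Second, they express the exact bias through

$$D_k=\frac1{2N_k}\sum_{i,j\in I_k}\big(m(U_i)-m(U_j)\big)^2 .$$

Given $\mathbf K$, each of the $N_k(N_k-1)$ off-diagonal summands has mean $2\delta_k$. Thus $\mathbb E(D_k)=(n/H-q)\delta_k$, and (4) can be written as

$$\operatorname{bias}(\widehat g)=av-\frac1n\sum_{k=1}^H\mathbb E(D_k).$$

Their proof reaches this expression, but their statement replaces the sum by $H\,\mathbb E(D_1)$, which is not valid in general. For $Y=\max\{U-1/2,0\}$ and $n=H=2$, the replacement gives zero, whereas the bias is $-1/384$.

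We turn to the variance.

**Proposition 2** Let Assumptions 1 and 2 hold. If $\mathbb E(Y^4)<\infty$, then

$$\operatorname{Var}(\widehat g)\le\frac{130\,\mathbb E(Y^4)}{n}\le\frac{c_1}{n}-\frac{c_2}{nH} \tag{6}$$

for any $c_2>0$ and $c_1=c_2+130\,\mathbb E(Y^4)$. If $\mathbb E(Y^4)=\infty$, then $\operatorname{Var}(\widehat g)=\infty$ for all $n$ and $H$.

Appendix A.2 gives the proof. Zhang and Chen (2025) state the bound $c_1/n-c_2/(nH)$ assuming only that $Y$ has finite variance. This is not enough: with independent uniform inputs on $[0,1]$ and $U=X_1$, the model $Y=X_1+X_2^{-1/4}$ satisfies Assumptions 1–3 but has $\mathbb E(Y^4)=\infty$. In their argument, the fourth moment is hidden in the Taylor remainder, which equals $R_k/N_k$.

Their argument also equates $\operatorname{Var}(\widehat g)$ with $n^{-2}\sum_k\operatorname{Var}(T_k^2/N_k)$. For $Y\equiv1$, these quantities are $0$ and $1/n-1/(nH)$, respectively, so the covariances cannot be ignored. For the centered terms $R_k$, they follow from (3) in one line.

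Adding the squared bias to the variance and using $a\le H/n$ gives the main result.

**Corollary 1** Let Assumptions 1–3 hold. There are positive constants $c_1,\dots,c_4$ such that

$$\operatorname{MSE}(\widehat g)\le\left(c_3\frac Hn+\frac{c_4}{H^2}\right)^2+\frac{c_1}{n}-\frac{c_2}{nH}\qquad\text{for all } n,H\ge1 \tag{7}$$

if and only if $\mathbb E(Y^4)<\infty$. In that case, one may take $c_1$ and $c_2$ from Proposition 2, any positive $c_3\ge v$, and $c_4=L^2/12$.

To pass from $\widehat g$ to $\widehat S$, Zhang and Chen (2025) appeal to an analysis of ratio estimators in Zhang (2025). Since (1) confines $\widehat S$ to $[0,1]$, this step also has a direct proof, given in Appendix A.3.

**Corollary 2** If Assumptions 1–3 hold, $V>0$, and $\mathbb E(Y^4)<\infty$, then

$$\operatorname{MSE}(\widehat S)\le\frac3{V^2}\left(\operatorname{MSE}(\widehat g)+\frac{132\,\mathbb E(Y^4)}{n}\right). \tag{8}$$

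Both MSEs are therefore $O(n^{-1})$ whenever $cn^{1/4}\le H\le Cn^{1/2}$ for fixed $c,C>0$, and in particular when $H$ is of order $n^{1/3}$.

## 4 CONCLUSION

Centering the outputs at their true bin means reduces the analysis of the partition-based estimator to two moments of a centered sum and two empty-bin probabilities. This gives the bounds of Zhang and Chen (2025) with explicit constants, together with the $O(n^{-1})$ rate for the estimated index. A finite fourth moment of the output is exactly the condition under which their variance and MSE bounds hold.

## A PROOFS FOR SECTION 3

### A.1 Proof of Proposition 1

*Proof.* Take expectations in (2). By (3) and $\sum_k\sigma_k^2=H\,\mathbb E(\varepsilon^2)$,

$$\mathbb E(\widehat g)=\mathbb E(Y^2)-\mathbb E(\varepsilon^2)+\frac qn\sum_{k=1}^H\sigma_k^2=\mathbb E(Y^2)-(1-a)\,\mathbb E(\varepsilon^2).$$

Conditioning on $U$ gives $\mathbb E(Y^2)=v+g$ and $\mathbb E(\varepsilon^2)=v+\mathbb E\big((m(U)-\mu_K)^2\big)=v+\delta$. This proves (4).

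Let $x_k$ be the midpoint of bin $k$. Under Assumption 3,

$$\delta_k\le\mathbb E\big((m(U)-m(x_k))^2\mid K=k\big)\le L^2\,\mathbb E\big((U-x_k)^2\mid K=k\big)=\frac{L^2}{12H^2}.$$

Hence $0\le(1-a)\delta\le L^2/(12H^2)$, and (5) follows from (4). □

### A.2 Proof of Proposition 2

*Proof.* Suppose that $\mathbb E(Y^4)<\infty$. The Minkowski and Jensen inequalities give $\mathbb E(\varepsilon^4)\le16\,\mathbb E(Y^4)$. Put $\tau_k=\mathbb E(\varepsilon^4\mid K=k)\ge\sigma_k^4$. On $\{N_k>0\}$, expanding the fourth power of a sum of independent centered variables gives

$$\mathbb E(R_k^2\mid\mathbf K)=\frac{N_k\tau_k+3N_k(N_k-1)\sigma_k^4}{N_k^2}\le3\tau_k .$$

For $k\ne l$, (3) gives

$$\operatorname{Cov}(R_k,R_l)=\sigma_k^2\sigma_l^2\operatorname{Cov}\big(\mathbf 1\{N_k=0\},\mathbf 1\{N_l=0\}\big)=\sigma_k^2\sigma_l^2\left[\Big(1-\frac2H\Big)^n-\Big(1-\frac1H\Big)^{2n}\right]\le0,$$

because $0\le1-2/H\le(1-1/H)^2$. Since $q\le n/H$, it follows that

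$$\operatorname{Var}\Big(\sum_kR_k\Big)\le\sum_k\mathbb E(R_k^2)\le3q\sum_k\tau_k\le3n\,\mathbb E(\varepsilon^4).$$

The first sum in (2) has independent terms, each with second moment at most $\mathbb E(Y^4)+\mathbb E(\varepsilon^4)$. Applying $\operatorname{Var}(A+B)\le2\operatorname{Var}(A)+2\operatorname{Var}(B)$ to (2), we obtain

$$\operatorname{Var}(\widehat g)\le\frac2n\big(\mathbb E(Y^4)+4\,\mathbb E(\varepsilon^4)\big)\le\frac{130\,\mathbb E(Y^4)}n .$$

The second inequality in (6) holds because $H\ge1$.

Conversely, suppose that $\operatorname{Var}(\widehat g)<\infty$ for some $n$ and $H$. By (1), $\mathbb E\big((Y_1+\dots+Y_n)^4\big)<\infty$. By independence and Fubini's theorem, $\mathbb E\big((Y_1+s)^4\big)<\infty$ for some real $s$. Hence $\mathbb E(Y^4)<\infty$. □

### A.3 Proof of Corollary 2

*Proof.* By (1), we have $0\le\widehat S\le1$ and $\widehat g=\widehat SM_2+(1-\widehat S)M_1^2$, even when $M_2=M_1^2$. Subtracting $g=S\,\mathbb E(Y^2)+(1-S)(\mathbb EY)^2$ and rearranging gives

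$$V(\widehat S-S)=(\widehat g-g)-\widehat S\big(M_2-\mathbb E(Y^2)\big)-(1-\widehat S)\big(M_1^2-(\mathbb EY)^2\big).$$

The second term has mean square at most $\mathbb E(Y^4)/n$. For the third, $M_1^2$ has mean $(\mathbb EY)^2+V/n$ and is the estimator $\widehat g$ with a single bin. By (6), the third term therefore has mean square at most

$$\frac{V^2}{n^2}+\frac{130\,\mathbb E(Y^4)}{n}\le\frac{131\,\mathbb E(Y^4)}{n}.$$

The inequality $(x+y+z)^2\le3(x^2+y^2+z^2)$ now gives (8). For $H$ in the stated range, $H/n$ and $H^{-2}$ are both $O(n^{-1/2})$, so the rates follow from (7) and (8). □
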